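# How Many Observations Does an Unbiased Test of Elliptical Symmetry Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust multivariate methods usually assume an elliptical population. A natural way to check this assumption is to whiten the directions of the data with Tyler's estimator and test the residuals for uniformity. The power guarantees of such tests are asymptotic. We ask whether a linearly invariant test can have exact level and, at a fixed sample size, power above that level against every alternative. For centered data in $\mathbb R^p$ with unknown scatter and radial law, we prove that this is possible exactly when $n\ge p+2$. If only the directions are kept and the hypothesis is that they are angular Gaussian, the threshold for $p\ge3$ is $p+3$. The extra observation is due to one singular distribution, the Cauchy law on the moment curve. Its $p+2$ Tyler residuals have exactly the null distribution of angles, and up to linear maps it is the only alternative with this property. The tests need no moments and no scatter estimate. They rest on a sharp Möbius-invariant inequality for four random points on a circle.

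## I. Introduction

A goodness-of-fit test should reject a false model more often than a true one. Consistency guarantees this only beyond a sample size that depends on the unknown alternative. In this paper we determine the smallest sample size at which an invariant test of ellipticity can guarantee it for all alternatives at once.

### A. Tests for Elliptical Symmetry

Soloveychik [1] normalizes the observations, whitens them with Tyler's estimator [2], and applies the Ajne and Giné statistics [3], [4] to the resulting exchangeable vectors. Other tests are calibrated by the bootstrap [5], [6], target skewed alternatives [7], or use kernel embeddings with an asymptotic null law [8]. Bolón and Paindaveine [9] construct exactly distribution-free, consistent tests for the spherical Cauchy model. On the circle, that model is the angular Gaussian model with doubled angles. The power guarantees in all these works are for large samples.

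### B. Unbiasedness and Characterization

Hoeffding [10] found a bounded kernel whose mean is nonnegative and, for laws with densities, vanishes only under independence. Lehmann [11] turned kernels of this kind into unbiased tests by splitting the sample into blocks, and we use his device. An invariant kernel of this kind also shows that the law of the residuals identifies the model. For the normal law, that question goes back to Zinger and Linnik [12]. We know of no earlier result of either type for the elliptical family.

### C. Approach and Contribution

We replace whitening by projection. Some observations are used to project the others onto a plane, where two four-point inequalities detect any departure from ellipticity. A rigidity theorem then describes the populations that pass all these planar checks. Together with matching lower bounds, this gives the exact sample sizes.

Sections II and III fix the notation and the problem. Section IV contains the planar inequalities and the rigidity theorem. The main results are in Section V, and Section VI compares them with earlier tests. The longer proofs are in the Appendix.

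## II. Notation and Setup

Throughout, $p\ge2$ and the observations are i.i.d. and nonzero. As in [1], the center is known to be the origin.

**Definition 1.** A vector $y\in\mathbb R^p$ is *elliptical* if $y=r\Omega^{1/2}w$, where $\Omega\succ0$, $w$ is uniform on the unit sphere, and $r>0$ is independent of $w$. The law of $x=y/\|y\|$ is then *angular central Gaussian* (ACG).

We write $[y]\in\mathbb P^{p-1}$ for the line spanned by $y$. For elliptical $y$, the law of $[y]$ is also called ACG. A law is *diffuse* if it gives no mass to any linear hyperplane. We write $\pm y$ for $y$ multiplied by an independent fair sign.

For $n>p$ unit vectors in general position, Tyler's estimator exists and is unique up to scale [2], [13]. The estimator, the residuals and their angles are given by
$$T=\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top T^{-1}x_i},\qquad t_{ni}=\frac{T^{-1/2}x_i}{\|T^{-1/2}x_i\|},\qquad \psi_{n,ij}=\arccos(t_{ni}^\top t_{nj}).$$

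**Definition 2.** Let $\nu(t)=(1,t,\dots,t^{p-1})$. A *curve law* is the law of $\pm A\nu(t)/\|A\nu(t)\|$, or of the corresponding line, where $A\in GL_p(\mathbb R)$ and $t$ is standard Cauchy.

Curve laws are diffuse. For $p\ge3$ they are singular, and so not ACG.

## III. Problem Formulation and State of the Art

### A. Main Goal

We consider two problems. In each, every law outside the null is an alternative.

- **(E)** We observe $y_1,\dots,y_n$ and test ellipticity. A test is *invariant* if it is unchanged by $y_i\mapsto Ay_i$ for all $A\in GL_p(\mathbb R)$.
- **(D)** We observe unit vectors $x_1,\dots,x_n$ and test that they are ACG. Invariance refers to the maps $x_i\mapsto Ax_i/\|Ax_i\|$.

Problem (D) is the one studied in [1]. On samples in general position with $n>p$, its invariant tests are exactly the functions of $(\psi_{n,ij})$. Indeed, equivariance of $T$ makes the angles invariant. Conversely, the angles determine the residuals up to an orthogonal map, and the residuals lie in the orbit of the sample.

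**Definition 3.** A test $\phi$ with values in $[0,1]$ is *strictly unbiased* at level $\alpha\in(0,1)$ if $E\phi=\alpha$ under every null law and $E\phi>\alpha$ under every alternative.

We seek the smallest $n$ for which an invariant strictly unbiased test exists.

### B. Known Scatter

If $\Omega$ is known, (D) becomes a uniformity problem, and two observations suffice. The reason is that the sum of the Ajne and Giné kernels is bounded, has mean zero under uniformity, and has positive mean otherwise [4]. With unknown scatter, a kernel must have mean zero on the whole null family. We construct such kernels next.

## IV. Reduction to the Plane

### A. Two Four-Point Inequalities

Identify $\mathbb R^2$ with $\mathbb C$, and the line $[z]$ with the point $\zeta=z/\bar z$ of the unit circle. Invertible linear maps act on $\zeta$ by automorphisms of the unit disc $\mathbb D$, possibly composed with conjugation. The ACG laws are those with $E\zeta^k=m^k$ for all $k\ge1$ and some $|m|<1$ [13].

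For $a\in\mathbb D$ put
$$b_a(\zeta)=\frac{\zeta-a}{1-\bar a\zeta},\qquad \rho=1-|a|^2,\qquad d\tau=\frac{d\,\mathrm{Area}(a)}{\pi\rho^2}.$$
Define
$$g(z_1,\dots,z_4)=\frac1{24}\int_{\mathbb D}\prod_{i<j}|b_a(\zeta_i)-b_a(\zeta_j)|^2\,d\tau ,\tag{1}$$
with $g=0$ if some $z_i=0$.

**Proposition 1 (Angular inequality).** *The function $g$ is $GL_2(\mathbb R)$-invariant and $0\le g\le16$. For i.i.d. planar vectors,*
$$Eg(z_1,\dots,z_4)\le\tfrac12 .$$
*For a diffuse law, equality holds if and only if $[z_1]$ is ACG.*

See the Appendix for the proof.

**Remark 1.** The kernel is easy to evaluate. A disc automorphism moves four distinct points of the circle to $\pm e^{\pm i\vartheta}$. With $u=\cos2\vartheta$, the product in (1) becomes $256(1-u^2)^2\rho^{12}|1-2ua^2+a^4|^{-6}$. The generating function of the Gegenbauer polynomials then gives
$$g=\frac{32}3(1-u^2)^2\sum_{k\ge0}\frac{(2k)!\,10!}{(2k+11)!}\,C_k^{(3)}(u)^2 .$$

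The second kernel detects dependence between length and direction. Let
$$\delta=\bar\zeta_1-\bar\zeta_2,\qquad \omega_1=|z_1|^2(1-\zeta_1\bar\zeta_2),\qquad \omega_2=|z_2|^2(1-\zeta_2\bar\zeta_1),\qquad \Psi(\omega)=\frac{\omega}{(1+\omega)^2}.$$
For $t>0$ put $\theta_t(z_1,z_2)=(e^\delta-1)\Psi(\omega_1)\Psi(t\omega_2)$, with $\theta_t=0$ if $z_1z_2=0$. Let $dB$ be Haar measure on $GL_2(\mathbb R)$, and define
$$k(z_1,\dots,z_4)=\operatorname{Re}\int_0^\infty e^{-t}\int\theta_t(Bz_1,Bz_2)\,\overline{\theta_t(Bz_3,Bz_4)}\,dB\,dt .$$

**Proposition 2 (Radial inequality).** *The function $k$ is bounded and $GL_2(\mathbb R)$-invariant. For i.i.d. planar vectors $Ek\ge0$, with equality for elliptical laws. If $[z_1]$ is ACG and $Ek=0$, then $\pm z_1$ is elliptical.*

The proof is in the Appendix. The construction is guided by the fact that the discrete series representations of $SL_2(\mathbb R)$ have no rotation-invariant vector [14], but the proof uses no representation theory.

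### B. Rigidity of Projections

Let $P$ be a diffuse law on $\mathbb P^{p-1}$. Its *projection from* given points is its image in the quotient by their span. A *line view* is the projection from $p-2$ independent points drawn from $P$, and is a law on $\mathbb P^1$. A *plane view* uses $p-3$ points, and is a law on $\mathbb P^2$.

By Fubini's theorem, a projectively invariant property of almost all line or plane views is inherited by the projection of $P$ from almost every point.

Let $\sigma$ be the uniform law on the unit circle. For $\lambda\ge0$ define a law on the closed unit disc by
$$P_\lambda(dY)=\frac{\lambda\,\mathbf 1\{|Y|<1\}}{2\pi(1+\lambda|Y|^2)^{3/2}}\,dY+\frac{\sigma(dY)}{\sqrt{1+\lambda}} .\tag{2}$$
A *clipped law* is a projective image of the law of $[(1,Y)]$ with $Y\sim P_\lambda$. It gives positive mass to a conic. For $\lambda=0$ it is a curve law, by the half-angle substitution.

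**Proposition 3 (Rigidity).** *Let $p\ge3$ and let $P$ be diffuse. Suppose that the projection of $P$ from $P$-almost every point is ACG. Then either $P$ is ACG, or $p=3$ and $P$ is clipped.*

See the Appendix for the proof.

**Corollary 1.** *Let $p\ge3$ and let $P$ be diffuse. If almost all line views are ACG, then almost all plane views are ACG or clipped. If almost all plane views are ACG, then so is $P$.*

*Proof.* For the first claim, apply Proposition 3 to the plane views. The second follows from Proposition 3 by induction on $p$. ∎

We also need two classical uniqueness facts, whose short proof is in the Appendix.

**Lemma 1.** *Let $x$ be a random unit vector. The function $u\mapsto E\log|u\cdot x|$, known up to an additive constant, determines the law of $[x]$. If $E\operatorname{sgn}(u\cdot x)=0$ for almost all $u$, then $x\overset d=-x$.*

## V. Unbiased Tests and Minimal Sample Sizes

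Let $\Delta_i=\det(y_i,y_3,\dots,y_{p+1})$ for $i=1,2$. Let $\Pi:\mathbb R^p\to\mathbb R^2$ be a linear map with kernel $\operatorname{span}(y_5,\dots,y_{p+2})$, and put $\Pi=0$ if these vectors are dependent. With $0/0=0$, define
$$h_0=\mathbf 1\{\det(y_1,\dots,y_p)=0\},\qquad h_A=\operatorname{sgn}(\Delta_1\Delta_2),\qquad h_S=\frac{\Delta_1\Delta_2}{\Delta_1^2+\Delta_2^2},$$
$$h_G=\tfrac12-g(\Pi y_1,\dots,\Pi y_4),\qquad h_R=k(\Pi y_1,\dots,\Pi y_4).$$
For $p\ge3$, let $h_C$ be the indicator that some nonzero quadratic form on $\mathbb R^p/\operatorname{span}(y_7,\dots,y_{p+3})$ vanishes at $y_1,\dots,y_6$. For $p=2$ put $h_C=0$.

All six kernels are bounded and invariant. The kernels $h_0,h_A,h_G,h_C$ depend only on the directions, and $h_A,h_G$ play the roles of the Ajne and Giné kernels.

Each kernel has nonnegative mean under every law, and mean zero under elliptical laws. This is clear for $h_0$ and $h_C$. For $h_G$ and $h_R$, condition on $\Pi$ and use Propositions 1 and 2. Given $y_3,\dots,y_{p+1}$, we have $\Delta_i=u\cdot y_i$ for a fixed $u$, and the conditional means of $h_A$ and $h_S$ are
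$$\big(E\operatorname{sgn}(u\cdot y)\big)^2\qquad\text{and}\qquad\int_0^\infty\Big(E\big[(u\cdot y)e^{-t(u\cdot y)^2}\big]\Big)^2dt .\tag{3}$$
By uniqueness of Laplace transforms, the second vanishes exactly when $u\cdot y$ is symmetric.

**Theorem 1 (Directions).** *The kernel $H_D=h_0+h_A+h_G+h_C$ satisfies $EH_D\ge0$ for every law on the sphere, with equality if and only if the law is ACG. For laws with a density, $h_C$ may be omitted.*

*Proof.* Suppose $EH_D=0$, so that all four means vanish. By $h_0$, the law $P$ of $[x]$ is diffuse. By $h_G$ and Proposition 1, almost all line views are ACG. For $p=2$ this says that $P$ is ACG. For $p\ge3$, the kernel $h_C$ excludes clipped plane views, so $P$ is ACG by Corollary 1.

The line $[u]$ in (3) therefore has a positive density. Now $Eh_A=0$ and Lemma 1 show that $x$ is symmetric, and hence ACG. Finally, if $x$ has a density, then $h_C=0$ almost surely. ∎

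**Theorem 2 (Elliptical symmetry).** *The kernel $H_E=h_0+h_S+h_G+h_R$, which has $p+2$ arguments, satisfies $EH_E\ge0$ for every law on $\mathbb R^p\setminus\{0\}$. Equality holds if and only if the law is elliptical.*

The proof, given in the Appendix, shows that the lengths exclude clipped views without the help of $h_C$. The directions alone cannot do this.

**Theorem 3 (The exceptional law).** *Let $p\ge3$ and $n=p+2$. Under a diffuse law on the sphere, the matrix $(\psi_{n,ij})$ has its null distribution if and only if the law is ACG or a curve law.*

See the Appendix for the proof. The "if" part combines two known dualities: the Gale coupling of Gaussian samples [15], [16], and Goppa's duality for rational normal curves [17].

**Theorem 4 (Minimal sample sizes).** *Fix $\alpha\in(0,1)$. An invariant strictly unbiased test exists if and only if $n\ge n_*$, where $n_*$ is given below.*

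| Problem | Alternatives | $n_*$ |
|---|---|---|
| (E) | all laws | $p+2$ |
| (D), $p\ge3$ | all laws | $p+3$ |
| (D), $p=2$ | all laws | $4$ |
| (E) or (D) | laws with a density | $p+2$ |

*The tests can be chosen so that, for each fixed alternative, the probability of acceptance tends to zero exponentially in $n$.*

*Proof.* Let $H$ be the appropriate kernel from Theorem 1 or 2. It has $n_*$ arguments. Take $M>\sup|H|$ and split the sample into $N=\lfloor n/n_*\rfloor$ blocks. For each block, toss a coin with success probability $(1+H/M)/2$.

The number of successes is binomial with parameter $\frac12+EH/(2M)$. This parameter equals $\frac12$ under the null and exceeds $\frac12$ under each alternative. The one-sided randomized binomial test of size $\alpha$ therefore has all the stated properties. The lower bounds are proved in the Appendix. ∎

## VI. Comparison to Other Tests

Unlike the guarantees in [1] and [5]–[9], the power guarantee of Theorem 4 holds at every $n\ge n_*$. In (E), the level is exact for every scatter matrix and every radial law.

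Theorems 1 and 3 also describe what the residuals of [1] retain. Among diffuse laws, the distribution of their angles identifies the ACG family as soon as $n\ge p+3$. At $n=p+2$ and $p\ge3$, no statistic of the angles detects a curve law.

Our tests are randomized, and we make no claim about their efficiency. The lower bounds concern invariant tests only.

## VII. Conclusion

Centered elliptical symmetry admits an invariant, exact and strictly unbiased test from $p+2$ observations, and from no fewer. For $p\ge3$, the angular Gaussian hypothesis needs one more observation. The Cauchy law on the moment curve is the only alternative whose $p+2$ Tyler residuals reproduce the null angles.

## Appendix

### Proof of Proposition 1

*Step 1: Toeplitz determinants.* If $\gamma$ is a disc automorphism, then $b_{\gamma(a)}\circ\gamma$ is a rotation of $b_a$, and $\gamma$ preserves $\tau$. Conjugation also preserves (1). Thus $g$ is invariant. For the same reason, the three-point integral
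$$c_3=\frac16\int\prod_{i<j\le3}|b_a(\zeta_i)-b_a(\zeta_j)|^2d\tau$$
is the same for all triples of distinct points.

Let $\zeta$ have no atoms. Put $m_j(a)=E\,b_a(\zeta)^j$ for $j\in\mathbb Z$, and $s=|m_1|^2<1$. Heine's formula gives
$$D_l:=\det(m_{i-j})_{i,j=0}^l=\frac1{(l+1)!}\,E\prod_{i<j\le l+1}|b_a(\zeta_i)-b_a(\zeta_j)|^2>0 .$$
Hence $\int D_2\,d\tau=c_3$ and $\int D_3\,d\tau=Eg$.

For uniform $\zeta$ we have $m_j=(-a)^j$ for $j\ge0$, so $D_l=\rho^l$. It follows that $c_3=1$ and, by invariance, that $Eg=\frac12$ for ACG laws. Bounding three factors of (1) by $4$ gives $g\le16$.

In general,
$$D_1=1-s,\qquad D_2=D_1^2-|m_2-m_1^2|^2=1-2s-|m_2|^2+2\operatorname{Re}(m_1^2\bar m_2).$$
Let $w=b_a(\zeta)$. The ratio $D_l/D_{l-1}$ is the squared $L^2$ distance from $w^l$ to the span of $1,\dots,w^{l-1}$. Multiplication by $w$ is an isometry, so this ratio is nonincreasing in $l$. Therefore
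$$D_3\le\frac{D_2^2}{D_1}=D_1D_2-\frac{D_2}{D_1}\,|m_2-m_1^2|^2 .\tag{4}$$

*Step 2: $\int D_1D_2\,d\tau=\frac12$ for every atomless law.* Let $\partial,\bar\partial$ be the Wirtinger derivatives in $a$. From $\rho\,\partial w=-(1+\bar aw)$ and $\rho\,\bar\partial w=w(w+a)$ we get
$$\rho\,\partial m_j=-j(m_{j-1}+\bar am_j),\qquad \rho\,\bar\partial m_j=j(m_{j+1}+am_j).\tag{5}$$
Put $W=(1-2s)m_1+m_2\bar m_1$. By (5),
$$\rho\,\partial s=m_1\bar m_2-\bar m_1,\qquad \rho\,\partial W+\bar aW=-1+2s+|m_2|^2-2m_1^2\bar m_2 .$$
Thus $\operatorname{Re}(\rho\,\partial W+\bar aW)=-D_2$ and $\operatorname{Re}(W\rho\,\partial s)=-sD_2$. For any smooth real function $\chi$, this gives
$$\operatorname{Re}\,\partial\!\left(\frac{\chi(s)W}{\rho}\right)=-\frac{(s\chi(s))'\,D_2}{\rho^2}.\tag{6}$$

As $a$ tends to a point $\eta$ of the circle, $b_a(\zeta)\to-\eta$ almost surely, so $s\to1$. If $\chi$ vanishes near $1$, then $\chi(s)$ has compact support in $\mathbb D$, and (6) integrates to zero.

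Take $\chi(s)=(1-s)\chi_0((1-s)/\varepsilon)$, where $\chi_0$ is smooth, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$. As $\varepsilon\to0$, the derivative $(s\chi)'$ stays bounded and tends to $1-2s$. Since $D_2\,d\tau$ is a probability measure, we obtain $\int(1-2s)D_2\,d\tau=0$. This proves the claim.

*Step 3: conclusion.* Integrating (4) gives $Eg\le\frac12$. Equality forces $m_2=m_1^2$ throughout $\mathbb D$. If also $m_j=m_1^j$ on $\mathbb D$, applying $\rho\bar\partial$ and (5) gives $m_{j+1}=m_1^{j-1}m_2=m_1^{j+1}$. By induction, the moments at $a=0$ are those of an ACG law.

By Fatou's lemma, $g$ is lower semicontinuous in $(\zeta_1,\dots,\zeta_4)$. The inequality therefore extends to laws with atoms by weak approximation. Mass at $z=0$ only lowers $Eg$. ∎

### Proof of Proposition 2

*Boundedness and positivity.* We have $\operatorname{Re}\omega_i\ge0$. On that half-plane, $|\Psi(\omega)|\le|\omega|/(1+|\omega|^2)$.

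The function $\theta_t$ vanishes on dependent pairs. For a fixed independent pair, the map sending $B$ to the image $(z_1,z_2)$ of the pair carries Haar measure to a fixed multiple of $dz_1\,dz_2/\det(z_1,z_2)^2$. In polar coordinates this is a multiple of
$$|\delta|^{-2}\,\frac{dr_1}{r_1}\frac{dr_2}{r_2}\,d\varphi_1\,d\varphi_2 .$$
Now $|e^\delta-1|\le C|\delta|$, and each radial integral of $|\Psi|^2$ is at most $\frac14$. So $\int|\theta_t|^2dB$ is bounded uniformly in $t$ and in the pair.

By Cauchy–Schwarz, $k$ is bounded. It is invariant because $GL_2(\mathbb R)$ is unimodular. Fubini's theorem gives
$$Ek=\int_0^\infty e^{-t}\int|E\theta_t(Bz_1,Bz_2)|^2\,dB\,dt\ \ge0 .\tag{7}$$

*Elliptical laws.* The elliptical family is closed under $B$, so it suffices to show $E\theta_t(z_1,z_2)=0$. Write $z_i=c_1s_i+c_2\bar s_i$, where the $s_i$ are spherical and $|c_1|>|c_2|$. Replace both $s_i$ by $e^{i\varphi}s_i$, which preserves their joint law, and put $\xi=e^{-2i\varphi}$.

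The determinant $\Delta=\operatorname{Im}(\bar z_1z_2)$ does not depend on $\varphi$. With $l_i=c_1s_i+c_2\bar s_i\xi$,
$$\delta=\frac{2i\Delta\,\xi}{l_1l_2},\qquad \omega_1=2i\Delta\,\frac{l_1}{l_2},\qquad\omega_2=-2i\Delta\,\frac{l_2}{l_1}.$$
These functions are holomorphic on $|\xi|\le1$, and $\operatorname{Re}\omega_i\ge0$ there by the minimum principle. Hence $\theta_t$ is holomorphic in $\xi$ and vanishes at $\xi=0$. Its average over $\varphi$ is zero.

*Converse.* If (7) vanishes, then by continuity $E\theta_t(Bz_1,Bz_2)=0$ for all $t$ and $B$. After a linear map we may assume that $\zeta$ is uniform.

For $\omega\ne0$ with $\operatorname{Re}\omega\ge0$, we have $\int_0^\infty\Psi(t\omega)\,dt/t=1$ and $\int_0^\infty|\Psi(t\omega)|\,dt/t\le\pi/2$. Integrating in $t$ therefore gives $E(e^\delta-1)\Psi(\omega_1)=0$. This integrand is holomorphic in $\bar\zeta_2$ on the closed disc, so averaging over $\zeta_2$ gives
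$$E\,(e^{\bar\zeta_1}-1)\Psi(|z_1|^2)=0 .$$

The same identity holds for every nonzero complex multiple of $z_1$. Expanding in the argument of the multiplier gives $E\,\bar\zeta_1^{\,j}\Psi(c|z_1|^2)=0$ for all $j\ge1$ and $c>0$. For real $v$,
$$\int_0^\infty\Psi(c)\,c^{iv}\,\frac{dc}c=|\Gamma(1+iv)|^2\ne0 ,$$
so $E\,\bar\zeta_1^{\,j}|z_1|^{-2iv}=0$. Thus the uniform variable $\zeta_1$ is independent of $|z_1|$, and $\pm z_1$ is spherical. ∎

### Proof of Lemma 1

Let $f$ be smooth on the sphere, and let $\chi\in C_c^\infty(0,\infty)$ be nonnegative and nonzero. Define a Schwartz function $\varphi$ by $\hat\varphi(rx)=\chi(r)f(x)$ for $r>0$ and $\|x\|=1$. Then $\int\varphi=0$.

Away from the origin, the Fourier transforms of $\log|t|$ and $\operatorname{sgn}t$ are nonzero multiples of $1/|r|$ and $1/r$. Hence, for even $f$, the integral $\int\log|u\cdot x|\,\varphi(u)\,du$ is a fixed nonzero multiple of $f(x)$. For odd $f$, the same holds for $\int\operatorname{sgn}(u\cdot x)\varphi(u)\,du$. Taking expectations proves both claims. ∎

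### Proof of Proposition 3

Let $S$ be the support of $P$. The projection from a point depends weakly continuously on that point. A diffuse weak limit of ACG laws is ACG, as one sees by taking a convergent subsequence of scatter matrices of trace one. So the projection from every point of $S$ is ACG.

*Step 1: a quadratic form.* Let $y$ be a random unit vector with $[y]\sim P$, and put $F(u)=\exp(2E\log|u\cdot y|)$.

Fix $x\in S$. Projecting from another point of $S$ shows that a ball of radius $r$ about $x$ has mass $O(r)$. Hence the orthogonal projection $y'$ of $y$ onto $x^\perp$ satisfies $E\log\|y'\|>-\infty$. For an ACG unit vector $e$ with scatter $\Omega$, the Gaussian representation gives
$$E\log|u\cdot e|=\tfrac12\log(u^\top\Omega u)+\text{const}.\tag{8}$$
It follows that $F$ is a positive definite quadratic form on $x^\perp$.

Choose a basis $x_1,\dots,x_p$ from $S$, and use the coordinates $u\cdot x_i$. Since $p\ge3$, each coordinate 2-plane lies in some $x_i^\perp$. So there is a quadratic form $q$ that agrees with $F$ on all coordinate 2-planes, and hence on every $x_i^\perp$.

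A quadratic form that vanishes on three distinct hyperplanes is zero. If $x\in S$ has no zero coefficient in this basis, apply this fact to $F-q$ on $x^\perp$, with the hyperplanes $x^\perp\cap x_i^\perp$. Thus $F=q$ on $x^\perp$ for almost every $x$. For any other $x\in S$, repeat the argument with three generic points of $S$ in place of the $x_i$. We conclude that
$$F(u)=q(u)>0\quad\text{whenever the hyperplane }u^\perp\text{ meets }S.\tag{9}$$

If every hyperplane meets $S$, then $P$ is ACG by (8) and Lemma 1.

Otherwise, choose coordinates in which $P$ is the law of $[(1,Y)]$, where $Y\in\mathbb R^d$ has compact support and $d=p-1\ge2$. Denote this support again by $S$, and translate so that $EY=0$. For $v\ne0$, let $K_v$ be the support of $v\cdot Y$. After rescaling $q$, (9) reads
$$U_v(t):=E\log|t-v\cdot Y|=\tfrac12\log q_v(t)\quad\text{for }t\in K_v,\qquad q_v(t)=\beta t^2+\ell(v)t+q_0(v).\tag{10}$$
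Here $\beta$ is a constant, $\ell$ is linear, and $q_0$ is a quadratic form.

*Step 2: each $K_v$ is an interval.* By the continuity principle [18, Thm. 3.1.3], a logarithmic potential that is continuous on the support of its measure is continuous on $\mathbb C$. So $J=U_v-\frac12\log|q_v|$ tends to zero at $K_v$.

On the connected set $(\mathbb C\cup\{\infty\})\setminus K_v$, the function $J$ is superharmonic. It equals $+\infty$ at the zeros of $q_v$, and also at $\infty$ if $\deg q_v<2$. By the minimum principle, $J>0$ on this set.

Let $b=\max K_v$. Then $J(b+z^2)$ is positive and harmonic on a small half-disc in $\operatorname{Re}z>0$. Harnack's inequality in a disc tangent to the imaginary axis at $0$ gives, for some $c_0>0$ and all small $\varepsilon$,
$$J(b+\varepsilon)\ge c_0\sqrt\varepsilon .\tag{11}$$

Suppose the hyperplane $\{v\cdot y=b\}$ contains two points $y_1\neq y_2$ of $S$. Every point is at distance at least $|y_1-y_2|/2$ from one of them. Hence $v\cdot Y\ge b-r$ implies $|v\cdot(Y-y_i)|\le Cr|Y-y_i|$ for some $i$. The line $[Y-y_i]$ is the projection from $y_i$, so it is ACG. Thus $\Pr(v\cdot Y\ge b-r)=O(r)$, and
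$$U_v(b+\varepsilon)-U_v(b)=E\log\Big(1+\frac{\varepsilon}{b-v\cdot Y}\Big)=O\big(\varepsilon\log(1/\varepsilon)\big).$$
Since $\log q_v$ is smooth at $b$, this contradicts (11).

Every supporting hyperplane therefore meets $S$ in a single point. It follows that the boundary of $\operatorname{conv}S$ lies in $S$. This boundary is connected, so $K_v$ is an interval $[c-w,c+w]$, with $c=c(v)$ and $w=w(v)>0$.

*Step 3: $\operatorname{conv}S$ is an ellipsoid.* Write $v\cdot Y=c+w\cos\Theta$ with $\Theta\in[0,\pi]$, and $t=c+w\cos\varphi$. Since $q_v>0$ on $K_v$, the Fejér–Riesz factorization gives
$$q_v(t)=\kappa\prod_{j=1}^2(1-2r_j\cos\varphi+r_j^2),$$
where $\kappa>0$, $|r_j|<1$, and $r_1,r_2$ are real or conjugate. Expanding both sides of (10) in cosine series,
$$\log\frac w2-\sum_{j\ge1}\frac{2E\cos j\Theta}{j}\cos j\varphi=\frac12\log\kappa-\sum_{j\ge1}\frac{r_1^j+r_2^j}{j}\cos j\varphi .$$
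Therefore
$$\kappa=w^2/4,\qquad E\cos j\Theta=(r_1^j+r_2^j)/2 .\tag{12}$$
As $EY=0$, the case $j=1$ gives $r_1+r_2=-2c/w$. The two factors of $q_v$ become $1-r_1r_2-2r_jt/w$, so
$$q_v(t)=r_1r_2\,t^2+(1-r_1r_2)\,c\,t+\tfrac14(1-r_1r_2)^2w^2 .$$
Comparing with (10), we find that $r_1r_2=\beta\in(-1,1)$, that $c(v)$ is linear, and that $w(v)^2$ is a quadratic form. The support function $c+w$ is thus that of an ellipsoid.

*Step 4: identification of the law.* Make the ellipsoid the unit ball by an affine map. We restore $EY=0$ by a projective map that preserves the ball. For this, consider
$$E\log(u_0+u\cdot Y)-\tfrac12\log(u_0^2-|u|^2),\qquad u_0>|u| .$$
On the section $u_0=1$, the first term is concave on the closed ball. By (9) it is bounded below on the sphere, and hence on the ball. The whole expression therefore attains an interior minimum. Apply to $(1,Y)$ a Lorentz transformation that moves the minimizer to $u=0$. In the new chart, the first-order condition is $EY=0$.

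Now apply Step 3 in this chart. For unit $v$ we have $c=0$, $w=1$, $r_2=-r_1$ and $r_1^2=-\beta$. By (12), $v\cdot Y$ has density
$$\frac{\sqrt{1+\lambda}}{\pi(1+\lambda t^2)\sqrt{1-t^2}},\qquad\lambda=\frac{4\beta}{(1-\beta)^2}>-1 .\tag{13}$$
This does not depend on $v$, so $Y$ is rotationally invariant. Such a law on the unit ball satisfies $\Pr(v\cdot Y>1-\varepsilon)=O(\varepsilon^{(d-1)/2})$. By (13), this probability has order $\varepsilon^{1/2}$. Hence $d=2$.

For any $\lambda>-1$, the possibly signed measure (2) has marginal density
$$\frac{\lambda\sqrt{1-t^2}}{\pi(1+\lambda t^2)\sqrt{1+\lambda}}+\frac1{\pi\sqrt{1+\lambda}\sqrt{1-t^2}},$$
which equals (13). By Fourier uniqueness, (2) is the law of $Y$. Its positivity forces $\lambda\ge0$. ∎

### Proof of Theorem 2

Suppose $EH_E=0$. By $h_0$, the law $P$ of $[y]$ is diffuse. By Propositions 1 and 2, $\pm\Pi y$ is elliptical for almost every $\Pi$. We first show that $P$ is ACG. This is immediate for $p=2$. For $p\ge3$, by Corollary 1, it suffices to exclude clipped plane views.

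Suppose a typical plane view is clipped. In suitable coordinates, the projected vector is $R\,(1,Y)$ with $R$ real and $Y\sim P_\lambda$. Since $P_\lambda$ dominates a multiple of $\sigma$, the further projection $z=\pm R(Y-e)$ is elliptical for $\sigma$-almost every $e$. For such $e$ there are $c(e),r(e)>0$ with
$$\Pr\big(|e\cdot z|\le|z|/j,\ |z|>r(e)\big)\ge c(e)/j\qquad\text{for all }j\ge1 .$$

On the unit disc, $|Y-e|^2\le2|e\cdot(Y-e)|$. The event above therefore forces $|Y-e|\le2/j$ and $|R|>jr(e)/2$. Consequently, for every $M$,
$$f_M(e):=\liminf_{j\to\infty}\,j\Pr\big(|Y-e|\le2/j,\ |R|>M\big)\ge c(e).$$
But Fatou's lemma and Fubini's theorem give $\int f_M\,d\sigma\le C\Pr(|R|>M)$, which tends to zero as $M\to\infty$. This is a contradiction.

Thus $P$ is ACG, and after a linear map it is uniform. The orthogonal projection of $\pm y$ onto almost every 2-plane is then elliptical with uniform direction, and hence spherical. By continuity, the characteristic function of $\pm y$ is radial. Finally, $Eh_S=0$ and (3) show that $u\cdot y$ is symmetric for a dense set of $u$. So $y\overset d=\pm y$ is spherical. ∎

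### Proof of Theorem 3

*Curve laws reproduce the null.* Both kinds of law are symmetric, so we may average any bounded invariant statistic over sign changes. The result is a projectively invariant function of the $n$ lines.

Let $X$ be an $n\times p$ standard Gaussian matrix. The orthogonal complement of its column space is a uniform 2-plane. We may realize this plane as the span of independent standard Gaussian vectors $a,b\in\mathbb R^n$. The ratios $t_i=b_i/a_i$ are i.i.d. standard Cauchy.

Lagrange interpolation gives $\sum_it_i^l/\prod_{j\ne i}(t_i-t_j)=0$ for $0\le l\le n-2=p$. Hence the matrix with rows
$$\frac{\nu(t_i)}{a_i\prod_{j\ne i}(t_i-t_j)}$$
has columns orthogonal to $a$ and $b$. It has rank $p$, so it has the same column space as $X$. The lines spanned by the rows of $X$ are therefore a projective image of $[\nu(t_1)],\dots,[\nu(t_n)]$. This proves the "if" part.

*Converse.* Suppose the angles have their null law. Then all bounded invariant statistics have their null means. By $h_G$ and Corollary 1, almost all line views are ACG, and almost all plane views are ACG or clipped.

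*Step 1: clipped views have $\lambda=0$.* Project $x_1,\dots,x_5$ from the other $p-3$ observations. Let $[ijk]$ be the absolute determinant of three projected vectors. Consider the invariant event
$$B_\varepsilon=\left\{\frac{[123][345]}{[134][235]}<\varepsilon,\quad\frac{[123][145]}{[124][135]}>\frac12\right\}.$$

Under the null, the "if" part lets us take the five vectors to be $(1,t_i,t_i^2)$. By rotational invariance on $\mathbb P^1$, we may set $t_2=\infty$. With $D=|t_4-t_5|$, the event becomes
$$\{|t_1-t_4|>D/\varepsilon,\ |t_3-t_5|<2D\}.$$
If $D\ge2\varepsilon|t_4|$, its conditional probability given $t_4,t_5$ is at most $\frac{4\varepsilon}{\pi D}\cdot\frac{4D}\pi$. Also $\Pr(D<2\varepsilon|t_4|)=O(\varepsilon)$, because $\log|t_5|$ has a bounded density. So the null probability of $B_\varepsilon$ is $O(\varepsilon)$.

Now consider $P_\lambda$ with $\lambda>0$. Restrict $Y_5$ to a small disc about the origin. Restrict $Y_1,Y_2$ to a much smaller arc of the circle about $(0,1)$, and $Y_3,Y_4$ to such arcs about $(1,0)$ and $(-1,0)$.

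For three points on the circle, $[ijk]$ is proportional to the product of the three chords. So the second ratio in $B_\varepsilon$ is close to $1$. The first ratio is at most $C|Y_1-Y_2|$ times the distance from $Y_5$ to the chord $Y_3Y_4$. On the restricted set, these two factors have a joint density bounded below near $(0,0)$. Hence $\Pr(B_\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$.

If views with $\lambda>0$ had positive probability, Fatou's lemma would give $\Pr(B_\varepsilon)/\varepsilon\to\infty$. So almost every plane view is ACG or a curve law.

*Step 2: the law of the lines.* Let $P$ be diffuse, with almost all line views ACG and almost all plane views ACG or curve laws. We show by induction on $p$ that $P$ is ACG or a curve law. The case $p=3$ is trivial.

For $p\ge4$, the induction hypothesis applies to the projection from almost every point. If almost all these projections are ACG, then so is $P$, by Proposition 3. Otherwise, choose distinct support points $x_1,x_2$ whose projections are curve laws. Complete them to $p+2$ support points in general position.

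Any $p+2$ points of $\mathbb P^{p-1}$ in general position lie on a unique rational normal curve, that is, a projective image of the closure of $\{[\nu(t)]\}$ [19, Lecture 1]. Call this curve $\Gamma$. Its projection from $x_i$, for $i=1,2$, is a rational normal curve through the $p+1$ projected points. By uniqueness, it is the support of the projection of $P$.

Let $y$ be a support point that is not on the line $x_1x_2$ or on the tangents to $\Gamma$ at $x_1,x_2$. Then $y$ lies on secants $x_1a$ and $x_2b$ with $a,b\in\Gamma\setminus\{x_1,x_2\}$. So $x_1,x_2,a,b$ are coplanar. Any four distinct points of $\Gamma$ are independent, so $a=b$, and therefore $y=a$. The three excluded lines have no mass, so $P$ is the law of $[A\nu(t)]$ for some $A$ and some random $t$.

The linear forms vanishing at $\nu(t_1),\dots,\nu(t_{p-2})$ correspond to the polynomials $(c_0+c_1t)\prod_j(t-t_j)$. Thus each line view is projectively the law of $[(1,t)]$, and $t$ is Cauchy. Its location and scale can be absorbed into $A$.

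*Step 3: signs.* If $P$ is ACG, symmetry follows from $Eh_A=0$ as in Theorem 1. Otherwise, write $x=\epsilon A\nu(t)/\|A\nu(t)\|$ with a random sign $\epsilon$. By (3) and Vandermonde's formula,
$$E\Big[\epsilon\prod_{j=1}^{p-1}\operatorname{sgn}(t-s_j)\Big]=0$$
for almost all $s_1,\dots,s_{p-1}$, and hence for all of them. Let all but $s_1$ tend to $-\infty$ and vary $s_1$. This gives $E[\epsilon\mid t]=0$, so $x$ has a curve law. ∎

### Proof of the Lower Bounds in Theorem 4

A test may ignore observations, so it suffices to treat $n=n_*-1$.

*Problem (D).* For $p\ge3$ and $n=p+2$, Theorem 3 shows that the power at a curve law is $\alpha$.

For $n=p+1$, all tuples of lines in general position are projectively equivalent. An invariant test, averaged over signs, is constant on these tuples. Its power is therefore $\alpha$ at every symmetric law with a density.

*Problem (E).* Let $n=p+1$, and let $\phi$ be invariant with mean $\alpha$ under all elliptical laws. Let $\bar\phi$ be its average over permutations and sign changes.

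For independent spherical observations, $E\bar\phi-\alpha$ is symmetric and multilinear in the $n$ radial laws. It vanishes when these laws coincide, so it vanishes always, by polarization. In particular,
$$E\bar\phi(c_1\xi_1,\dots,c_n\xi_n)=\alpha\tag{14}$$
for independent standard Gaussian $\xi_i$ and all $c_i>0$.

The orbit of a sample in general position is determined by its linear relation $\sum\mu_iy_i=0$, up to scale. So $\bar\phi=f(\log|\mu_1|,\dots,\log|\mu_n|)$, where $f$ is bounded and unchanged by a common shift of its arguments. For a Gaussian sample the line $[\mu]$ is uniform, so we may take $\mu$ standard Gaussian.

Equation (14) then says that the convolution of $f-\alpha$ with a product density vanishes identically. Each factor of that density has a Fourier transform of modulus $|\Gamma(\frac{1+iv}2)|/\sqrt\pi$, which is never zero. By Wiener's Tauberian theorem, its translates span a dense subspace of $L^1$, so $f=\alpha$ almost everywhere.

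Hence $\bar\phi=\alpha$ almost everywhere. The power is therefore $\alpha$ at every symmetric law with a density, including the uniform law on a centered cube. ∎
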